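\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,esint}
\usepackage[left=1.3in,right=1.3in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\begin{document}

\title{A Sharp Resolution Condition for Linear Finite Elements in Elliptic Optimal Control Problems with $L^1$-Control Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A sharp resolution condition for problems with $L^1$-control cost}
\institute{}
\maketitle

\begin{abstract}
We ask how fine a mesh must be to resolve the optimal control of an elliptic problem with $L^1$-control cost, box constraints and a small Tikhonov parameter $\alpha$. Without assumptions on the unknown solution, the standard estimates require $h\ll\alpha$ or $h\ll\alpha^{1/2}$. We consider linear finite elements on quasi-uniform meshes of a convex polytope in two or three dimensions, smooth coefficients, and a desired state that is piecewise $H^s$ with $0\le s\le2$. Let $\delta=h^2\alpha^{s/4-1}$. For the variational discretization, the control error is proved to be at most $t\delta$ outside a set of measure $Ct^{-\gamma}$, for all $t>0$. For this discretization and for those based on nodal quadrature, the $L^2$ error is bounded by a constant times a positive power of $\delta$. The constants and exponents are independent of $h$, $\alpha$ and the sparsity parameter, and no measure, source or bang-bang condition is used. Thus $h\ll\alpha^{(4-s)/8}$ is sufficient. An example for the Laplacian on uniform meshes shows that it is also necessary in the worst case over the data, for every $s\in[0,2]$. A second example, with fixed $C^\infty$ data on union jack meshes, converges if and only if $h^4/\alpha\to0$. The analysis also gives an $\alpha$-independent terminal condition for the inexact heterogeneous ADMM with penalty at most $\alpha$.
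\end{abstract}

\section{Introduction}\label{sec:1}
This paper is concerned with the finite element approximation of the sparse optimal control problem
\begin{equation}\label{P}
\left\{\begin{aligned}
\min_{(y,u)\in H^1_0(\Omega)\times L^2(\Omega)}\ &\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2+\beta\|u\|_{L^1(\Omega)}\\
{\rm s.t.}\qquad &Ay=u+y_c\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\\
&u\in U_{ad}=\{v\in L^2(\Omega):\ a\le v\le b\ \text{a.e. in }\Omega\}.
\end{aligned}\right.\tag{$\mathrm P$}
\end{equation}
Here $\Omega\subset\mathbb R^n$, $n=2$ or $3$, is a convex polytope, $A$ is a symmetric second-order elliptic operator with smooth coefficients, $y_c,y_d\in L^2(\Omega)$, $-\infty<a<0<b<\infty$, $0<\alpha\le1$ and $\beta\ge0$. Stadler \cite{Stadler} proposed this model for choosing the location of control devices. Often $\alpha$ is only a regularization parameter and is very small. An error estimate can then guide the choice of the mesh size $h$ only if it has the right dependence on $\alpha$.

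For piecewise linear controls, Wachsmuth and Wachsmuth \cite{WaWa} proved
\begin{equation}\label{old1}
\|u-u_h\|_{L^2(\Omega)}\le C(\alpha^{-1}h+\alpha^{-3/2}h^2).
\end{equation}
Song, Yu, Wang and Zhang \cite{SYWZ} obtained the same bound when the $L^1$-norm and half of the squared $L^2$-norm are replaced by nodal quadrature formulas. They also designed an inexact heterogeneous ADMM (ihADMM) for the resulting problem. Related schemes are analyzed in \cite{CHW,SCY}. The bound \eqref{old1} is informative only if $h\ll\alpha$, whereas the second example of \cite{SYWZ} is computed with $\alpha=10^{-5}$ and $h\ge2^{-10}$. For the variational discretization of Hinze \cite{Hinze}, the usual argument gives
\begin{equation}\label{old2}
\|u-u_h\|_{L^2(\Omega)}\le Ch^2\big(\alpha^{-1/2}+\alpha^{-1}\|y-y_d\|_{L^2(\Omega)}\big),
\end{equation}
which in general requires $h\ll\alpha^{1/2}$. The dependence of quasi-optimality constants on $\alpha$ is studied in \cite{GKVW}.

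Better results are known in special situations. Without constraints and without the $L^1$ term, the optimality system is linear and its natural length scale is $\alpha^{1/4}$; see Langer, L\"oscher, Steinbach and Yang \cite{LLSY1,LLSY2}. If $\beta=0$ and the desired state is attainable, then $\|y-y_d\|_{L^2(\Omega)}=O(\alpha^{1/2})$ and \eqref{old2} gives the same scale; compare Neubauer \cite{Neubauer}. For $\beta>0$, however, the misfit does not tend to zero with $\alpha$ unless the limit control vanishes. Estimates that remain useful as $\alpha\to0$ are also available under source, measure or growth conditions on the limit solution \cite{WaWa,DeHi,DWa,Jork}. These conditions concern an unknown function. The measure conditions, moreover, exclude singular regions, in which the limit control takes values other than $a$, $0$ and $b$.

Here we determine the resolution condition from the data alone. Suppose that $y_d$ is piecewise $H^s$ with $0\le s\le2$, jumps between the pieces being allowed, and put
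\begin{equation}\label{delta}
\delta:=h^2\alpha^{s/4-1}.
\end{equation}
For the variational discretization with linear elements on quasi-uniform meshes, we prove (Theorem \ref{thm:main} and Corollary \ref{cor:vd})
\begin{equation}\label{new1}
\big|\{x\in\Omega:\ |u(x)-u_h(x)|>t\delta\}\big|\le Ct^{-\gamma}\qquad\text{for all }t>0 .
\end{equation}
For this discretization and for a family of nodal quadrature schemes that includes the one in \cite{SYWZ}, we then obtain (Corollary \ref{cor:vd} and Theorem \ref{thm:lumped})
\begin{equation}\label{new2}
\|u-u_h\|_{L^2(\Omega)}\le C\delta^{\gamma_1}.
\end{equation}
The constant $C$ and the exponents $\gamma,\gamma_1>0$ do not depend on $h$, $\alpha$ or $\beta$, and nothing is assumed about the active sets. For a piecewise $H^2$ desired state, any prescribed accuracy in the control is therefore reached with $O(\alpha^{-n/4})$ unknowns, against $O(\alpha^{-n})$ from \eqref{old1} and $O(\alpha^{-n/2})$ from \eqref{old2}. The exponents produced by our proof are small, so \eqref{new2} does not replace the classical $L^2$ rates for fixed $\alpha$.

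The combination \eqref{delta} cannot be improved. For the Laplacian on uniform meshes of a square or cube, the worst error over a suitable ball of data is at least $c\min\{\delta,1\}$ when $h$ and $\alpha$ are small (Theorem \ref{thm:lower}). It therefore tends to zero exactly when $h=o(\alpha^{(4-s)/8})$. Smoothness beyond $H^2$ does not help in general: there are fixed $C^\infty$ data for which, on union jack meshes, the error tends to zero exactly when $h=o(\alpha^{1/4})$ (Theorem \ref{thm:smooth}).

The idea of the proof is as follows. Up to local consistency errors, the errors $v$ in the control and $w$ in the adjoint state satisfy
\[
A^2w+v=0,\qquad vw\ge0 .
\]
For a second-order operator, such a sign condition bounds $v$ in $L^1$ \cite{BrSt}, but that argument needs a maximum principle. Instead we follow $r^{-4}w$ on shrinking balls of radius $r$ around a point where $v$ is large. This quantity is small for $r\approx1$ and large for $r\approx\alpha^{1/4}$, so it must increase at many scales. A local energy estimate shows that each increase produces a nearby cube, of size comparable to $r$, on which $v$ is small in the mean. The set of large errors thus has holes at many scales, and so it has small measure.

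Several ingredients are classical. Local energy estimates for higher-order equations with absorption were used by Bernis \cite{Bernis}. Counting scales with holes is the idea of mean porosity \cite{KoRo}; see also Bourgain's work on harmonic measure \cite{Bourgain}. The form of \eqref{new1} resembles the $W^{2,\epsilon}$ estimate of Lin \cite{Lin}, and estimates of that kind were applied to monotone difference schemes in \cite{CaSo}.

Section \ref{sec:2} collects facts about the continuous problem and two auxiliary lemmas. Section \ref{sec:3} proves \eqref{new1}. Section \ref{sec:4} treats nodal quadrature and the ihADMM. The two examples are in Section \ref{sec:5}, and Section \ref{sec:6} concludes.

\section{Problem \eqref{P} in function space}\label{sec:2}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. The following assumptions hold throughout.

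\begin{assumption}\label{as:1}
The domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex polytope, and
\[
Ay=-\sum_{i,j=1}^n\partial_j(a_{ij}\partial_iy)+c_0y,
\]
where $a_{ij}=a_{ji}$ and $c_0\ge0$ belong to $C^\infty(\bar\Omega)$, and $(a_{ij})$ is uniformly positive definite.
\end{assumption}

\begin{assumption}\label{as:2}
Disjoint Lipschitz domains $\Omega_1,\dots,\Omega_J\subset\Omega$, whose closures cover $\bar\Omega$, and numbers $s\in[0,2]$ and $\Lambda>0$ are fixed. The data satisfy
\[
\|y_c\|+\sum_{j=1}^J\|y_d\|_{H^s(\Omega_j)}\le\Lambda .
\]
\end{assumption}

In Sections \ref{sec:2}--\ref{sec:4}, constants and exponents depend only on $\Omega$, the $\Omega_j$, $A$, $a$, $b$, $s$, $\Lambda$ and the mesh constants of Assumption \ref{as:3} below. We set
\[
\ell:=\alpha^{1/4},\qquad\text{so that}\qquad \delta=h^2\ell^{s-4}\ge (h/\ell)^2=h^2\alpha^{-1/2}.
\]
Let $\mathfrak a(\cdot,\cdot)$ be the bilinear form of $A$, and let $S$ be the solution operator of the homogeneous Dirichlet problem. It is selfadjoint, and $\|Sf\|_{H^2(\Omega)}\le C\|f\|$ by \cite[Theorem 3.2.1.2]{Grisvard}.

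\begin{proposition}[First-order optimality condition \cite{Stadler,WaWa}]
Problem \eqref{P} has a unique solution, characterized by
\begin{equation}\label{KKT}
y=S(u+y_c),\qquad p=S(y_d-y),\qquad u=\Phi(p),
\end{equation}
where $\Phi(t)=\max\{a,\min\{b,\alpha^{-1}{\rm sgn}(t)(|t|-\beta)_+\}\}$.
\end{proposition}

Equivalently, $\Phi=(\alpha I+\partial g)^{-1}$, where $g(t)=\beta|t|$ on $[a,b]$ and $g=+\infty$ elsewhere. Since $\Phi$ is nondecreasing and $\alpha^{-1}$-Lipschitz,
\begin{equation}\label{Phi1}
(\Phi(t')-\Phi(t))(t'-t)\ge\alpha(\Phi(t')-\Phi(t))^2 .
\end{equation}
Since $\Phi$ is locally constant outside $[-\beta+\alpha a,-\beta]\cup[\beta,\beta+\alpha b]$,
\begin{equation}\label{Phi2}
\Phi(t')\ne\Phi(t)\quad\Longrightarrow\quad\min\{|t-\beta|,|t+\beta|\}\le|t'-t|+(b-a)\alpha .
\end{equation}

For $0<\eta\le1$, let $\Omega^\eta=\{x\in\Omega:\dist(x,\bigcup_j\partial\Omega_j)>\eta\}$. Then $|\Omega\setminus\Omega^\eta|\le C\eta$. The smoothness of $y_d$ is used only through the next lemma.

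\begin{lemma}\label{lem:split}
The adjoint state can be written as $p=p_1+p_2$, where
\[
\|\nabla^4p_1\|_{L^2(\Omega^{\eta/2})}\le C\eta^{-4}\ell^{s-2}\quad(0<\eta\le1),\qquad\|\nabla^2p_2\|\le C\ell^s .
\]
\end{lemma}
\begin{proof}
Extend each $y_d|_{\Omega_j}$ to $H^s(\mathbb R^n)$ and cut its Fourier transform at frequency $1/\ell$. This gives $y_d=y_1+y_2$ with $\|y_1\|_{H^2(\Omega_j)}\le C\ell^{s-2}$ and $\|y_2\|\le C\ell^s$. Put $p_1=S(y_1-y)$ and $p_2=Sy_2$. The second bound is global $H^2$ regularity. Since $\|y\|_{H^2(\Omega)}+\|p_1\|\le C$, the first follows by summing the interior $H^4$ estimates over balls of radius comparable to $\eta$ with bounded overlap.\qed
\end{proof}

We shall use the Remez inequality of Brudnyi and Ganzburg \cite{BrGa}. If $B$ is a ball, $Z\subset B$ has positive measure and $P$ is a polynomial of degree at most three, then $\sup_B|P|\le(4n|B|/|Z|)^3\sup_Z|P|$. On at least half of $Z$, the value of $|P|$ is at most twice its mean over $Z$. Hence
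\begin{equation}\label{remez}
\sup_B|P|\le C\Big(\frac{|B|}{|Z|}\Big)^4\frac1{|B|}\int_Z|P|\,{\rm d}x .
\end{equation}

Given $c_1\in(0,1)$, we say that a set $X$ has a \emph{hole at $(x,r)$} if $B_{3r}(x)$ contains a cube of side at least $c_1r$ that is disjoint from $X$. The next lemma is a standard mean porosity estimate, and we include its short proof.

\begin{lemma}\label{lem:porous}
Let $X\subset\Omega$ be measurable. Suppose that, for each $x\in X$, the set $X$ has a hole at $(x,r)$ for at least $m$ different $r\in\{1,\frac12,\frac14,\dots\}$. Then $|X|\le Ce^{-cm}$, where $C,c>0$ depend only on $c_1$ and $\Omega$.
\end{lemma}
\begin{proof}
Let $\mathcal F$ consist of the half-open dyadic cubes $Q$, of side $r\le1$, that contain a point $x\in X$ with a hole at $(x,r)$. For each $Q\in\mathcal F$ choose such a hole, and let $B_Q$ be the ball of radius $c_1r/4$ about its centre. A point of $B_Q$ has distance between $c_1r/4$ and $3r$ from $X$, and distance at most $3r$ from $Q$. The balls $B_Q$ therefore have bounded overlap. For every dyadic cube $Q_0$ it follows that
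\[
\sum_{Q\in\mathcal F,\ Q\subset Q_0}|Q|\le C\sum_{Q\in\mathcal F,\ Q\subset Q_0}|B_Q|\le C_*|Q_0| .
\]
Let $\nu=\sum_{Q\in\mathcal F}\mathbf 1_Q$, and fix an integer $j\ge2C_*$. For $i\ge1$, the set $\{\nu\ge i\}$ is the disjoint union of those cubes of $\mathcal F$ that have exactly $i-1$ proper ancestors in $\mathcal F$. Chebyshev's inequality in each of them gives $|\{\nu\ge i+j\}|\le\frac12|\{\nu\ge i\}|$. Since $|\{\nu\ge1\}|\le C$ and $X\subset\{\nu\ge m\}$, the lemma follows.\qed
\end{proof}

\section{Finite element approximation}\label{sec:3}
\begin{assumption}\label{as:3}
The simplicial meshes $\mathcal T_h$ of $\Omega$ form a conforming, shape regular and quasi-uniform family, with maximal cell diameter $h\le1$.
\end{assumption}

Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions, $I_h$ the nodal interpolation and $S_h$ the Galerkin approximation of $S$. The operator $S_h$ is selfadjoint, and
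\begin{equation}\label{AN}
\|(S-S_h)f\|\le Ch^2\|f\| .
\end{equation}
For an arbitrary $\tilde u\in L^2(\Omega)$, define
\[
y_h(\tilde u)=S_h(\tilde u+y_c),\qquad p_h(\tilde u)=S_h(y_d-y_h(\tilde u)).
\]
The \emph{variational discretization} is \eqref{P} with $S$ replaced by $S_h$. Its solution is characterized by $u_h=\Phi(p_h(u_h))$. To cover other schemes and inexact solvers, we allow a residual in this equation. For the rest of this section we fix $\tilde u$, abbreviate $y_h=y_h(\tilde u)$ and $p_h=p_h(\tilde u)$, and set
\begin{equation}\label{notation}
\begin{gathered}
\rho=\tilde u-\Phi(p_h),\qquad\varepsilon=\delta+\|\rho\|,\\
v=\Phi(p_h)-u,\qquad e_y=y_h-y,\qquad e_p=p_h-p .
\end{gathered}
\end{equation}
Thus $\tilde u-u=v+\rho$. By \eqref{Phi1}, we have pointwise
\begin{equation}\label{sign}
|v|\le b-a,\qquad ve_p\ge\alpha v^2 .
\end{equation}

\begin{lemma}\label{lem:global}
We have $\|e_y\|+\|e_p\|\le C\varepsilon$.
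\end{lemma}
\begin{proof}
We have $e_y=S_h(v+\rho)+(S_h-S)(u+y_c)$ and $e_p=-S_he_y+(S_h-S)(y_d-y)$. Hence \eqref{AN} gives $\|e_p+S_h^2(v+\rho)\|\le Ch^2$. Integrating the second inequality of \eqref{sign}, we find
\[
\alpha\|v\|^2+\|S_hv\|^2\le C\|S_hv\|\,\|\rho\|+Ch^2\|v\| .
\]
So $\|S_hv\|\le C(\|\rho\|+h^2\alpha^{-1/2})\le C\varepsilon$, and the assertion follows.\qed
\end{proof}

\subsection{Local estimates}
We use the averaged norms
\[
[f]_{x,r}=\Big(\fint_{B_r(x)}|f|^2\Big)^{1/2},
\]
and omit the centre $x$ when it is fixed. All radii are at most one, so the rescaled elliptic estimates hold with uniform constants.

We recall the interior energy estimate of Nitsche and Schatz \cite{NiSc}, in the scaled form of \cite[Theorem 3.4]{DGS} combined with the interpolation estimate. Let $B'\subset B\subset\Omega$ be concentric balls whose radii differ by $d\le1$, where $d/h$ is larger than a fixed constant. Let $\xi\in H^2(B)$ and $\xi_h\in V_h$ satisfy
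\begin{equation}\label{galerkin}
\mathfrak a(\xi_h-\xi,\varphi_h)=0\qquad\text{for all }\varphi_h\in V_h\text{ with support in }B .
\end{equation}
Then
\begin{equation}\label{NS}
\|\xi_h-\xi\|_{H^1(B')}\le C\big(h\|\nabla^2\xi\|_{L^2(B)}+d^{-1}\|\xi_h-\xi\|_{L^2(B)}\big).
\end{equation}
As a consequence, the part of the error that comes from outside $B$ nearly solves the homogeneous equation.

\begin{lemma}\label{lem:harm}
There is $C_0\ge1$ with the following property. Let $C_0h\le r\le1/4$ and $B=B_{4r}\subset\Omega$, and let $\xi\in H^2(B)$ and $\xi_h\in V_h$ satisfy \eqref{galerkin}. Then there is $H\in L^2(B_r)$ with $AH=0$ and
\[
[\xi_h-\xi-H]_r\le Ch^2\big([\nabla^2\xi]_{4r}+r^{-2}[\xi_h-\xi]_{4r}\big).
\]
\end{lemma}
\begin{proof}
For $\varphi\in C_c^\infty(B_{3r})$ we have $\|\nabla^2\varphi\|\le C\|A\varphi\|$. Therefore
\[
|(\xi_h-\xi,A\varphi)|=|\mathfrak a(\xi_h-\xi,\varphi-I_h\varphi)|\le Ch\|\xi_h-\xi\|_{H^1(B_{3r+h})}\|A\varphi\| .
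\]
The orthogonal complement of $AC_c^\infty(B_{3r})$ in $L^2(B_{3r})$ consists of the solutions of $AH=0$, which are smooth. Let $H_1$ be the orthogonal projection of $\xi_h-\xi$ onto this complement. Then $[H_1]_{3r}\le[\xi_h-\xi]_{3r}$, and \eqref{NS} gives
\begin{equation}\label{firstpass}
[\xi_h-\xi-H_1]_{3r}\le C\big(h^2[\nabla^2\xi]_{4r}+hr^{-1}[\xi_h-\xi]_{4r}\big).
\end{equation}
The pair $(\xi+H_1,\xi_h)$ satisfies \eqref{galerkin} in $B_{2r}$. The same argument on $B_r\subset B_{2r}$ yields $H_2$ with $AH_2=0$ and
\[
[\xi_h-\xi-H_1-H_2]_r\le C\big(h^2[\nabla^2(\xi+H_1)]_{2r}+hr^{-1}[\xi_h-\xi-H_1]_{2r}\big).
\]
Take $H=H_1+H_2$, and use \eqref{firstpass} and the interior estimate $[\nabla^2H_1]_{2r}\le Cr^{-2}[H_1]_{3r}$.\qed
\end{proof}

The size of the error and of the consistency terms at scale $r$ will be measured by
\begin{align}
N(x,r)&=r^{-4}[e_p]_{x,r}+r^{-2}[e_y]_{x,r},\label{defN}\\
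F(x,r)&=[\rho]_{x,64r}+h^2\alpha^{-1/2}\big(1+[\nabla^2y]_{x,64r}+r^{-2}[\nabla^2p]_{x,64r}\big).\label{defF}
\end{align}
The next two results assume that
\begin{equation}\label{adm}
C_0h\le\ell\le r\le1/64,\qquad B_{64r}(x)\subset\Omega .
\end{equation}

\begin{lemma}\label{lem:recon}
Assume \eqref{adm} and $N(x,64r)\le1$. Then there is $w\in H^4_{\rm loc}(B_{4r})$ with $A^2w=-(v+\rho)$ in $B_{4r}$ and
\begin{equation}\label{recon}
[e_p-w]_{4r}+r^2[e_y+Aw]_{4r}\le C\alpha^{1/2}r^2F(x,r).
\end{equation}
\end{lemma}
\begin{proof}
Write $F=F(x,r)$. Let $S_R$ be the Dirichlet solution operator of $A$ on $B_R$, so that $[\nabla^2S_Rf]_R+R^{-2}[S_Rf]_R\le C[f]_R$.

Apply Lemma \ref{lem:harm} on $B_{64r}$ to $\xi=y+S_{64r}(v+\rho)$ and $\xi_h=y_h$. We obtain a function $\hat e_y$ on $B_{16r}$ with $A\hat e_y=v+\rho$ and
\[
[e_y-\hat e_y]_{16r}\le Ch^2\big([\nabla^2y]_{64r}+[v+\rho]_{64r}+r^{-2}[e_y]_{64r}\big)\le C\alpha^{1/2}F .
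\]
Here we used $|v|\le b-a$, $N(x,64r)\le1$ and $h^2\le\alpha^{1/2}$. Next apply the lemma on $B_{16r}$ to $\xi=p-S_{16r}e_y$ and $\xi_h=p_h$. We obtain $\hat e_p$ on $B_{4r}$ with $A\hat e_p=-e_y$ and
\[
[e_p-\hat e_p]_{4r}\le Ch^2\big([\nabla^2p]_{16r}+[e_y]_{16r}+r^{-2}[e_p]_{16r}\big)\le C\alpha^{1/2}r^2F .
\]
The function $w=\hat e_p+S_{4r}(e_y-\hat e_y)$ satisfies $Aw=-\hat e_y$, and so it has all the stated properties.\qed
\end{proof}

The following proposition is the key step. Wherever $N$ increases from one scale to the next smaller one, and dominates the consistency terms, the control error is small on a nearby cube.

\begin{proposition}\label{prop:hole}
There are $C_1\ge1$ and $c_1\in(0,1)$ with the following property. Assume \eqref{adm} and
\[
\max\{C_1F(x,r),\,N(x,64r)\}\le N(x,r)\le1 .
\]
Then $B_{3r}(x)$ contains a dyadic cube $Q$ of side at least $c_1r$ such that $\fint_Q|v|\le C_1N(x,r)$.
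\end{proposition}
\begin{proof}
Write $N=N(x,r)$ and $F=F(x,r)$, and take $w$ from Lemma \ref{lem:recon}. Since $\alpha\le r^4$, \eqref{recon} gives
\begin{equation}\label{recon2}
r^{-4}[e_p-w]_{4r}+r^{-2}[e_y+Aw]_{4r}\le CF,\qquad\alpha^{-1}[e_p-w]_{4r}^2\le Cr^4F^2 .
\end{equation}

Let $r'\in\{r,3r\}$. Choose $\chi\in C_c^\infty(B_{r'+r})$ with $0\le\chi\le1$, $\chi=1$ on $B_{r'}$ and $|\nabla^k\chi|\le Cr^{-k}$ for $k=1,2$. With all integrals taken over $B_{r'+r}$, we have
\begin{gather*}
|A(\chi^4w)-\chi^4Aw|\le C\chi^2\big(r^{-1}\chi|\nabla w|+r^{-2}|w|\big),\\
\int\chi^2|\nabla w|^2\le C\int\chi^2|w||Aw|+Cr^{-2}\int w^2 .
\end{gather*}
The second inequality comes from testing $Aw$ with $\chi^2w$. Now $\int\chi^4wA^2w=\int Aw\,A(\chi^4w)$, so Young's inequality gives
\[
\int\chi^4(Aw)^2\le2\int\chi^4wA^2w+Cr^{-4}\int w^2 .
\]
By \eqref{sign},
\begin{equation}\label{young}
|v||e_p-w|\le\frac12ve_p+\frac1{2\alpha}(e_p-w)^2 ,
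\end{equation}
and therefore
\[
wA^2w=-vw-\rho w\le-\frac12ve_p+\frac1{2\alpha}(e_p-w)^2+r^4\rho^2+r^{-4}w^2 .
\]
Together with \eqref{recon2}, this proves
\begin{equation}\label{cacc}
[Aw]_{r'}^2+\fint_{B_{r'}}ve_p\le C\big(r^{-4}[w]_{r'+r}^2+r^4F^2\big).
\end{equation}

Take $r'=r$. By \eqref{recon2} and \eqref{cacc},
\[
N\le r^{-4}[w]_r+r^{-2}[Aw]_r+CF\le C\big(r^{-4}[w]_{2r}+F\big).
\]
If $C_1$ is large, it follows that $[w]_{2r}\ge cr^4N$.

Now take $r'=3r$. From $N(x,64r)\le N$, $F\le N$ and \eqref{recon2}, we get $[w]_{4r}\le Cr^4N$. Hence
\begin{equation}\label{upper}
[Aw]_{3r}\le Cr^2N,\qquad\fint_{B_{3r}}ve_p\le Cr^4N^2 .
\end{equation}
Since $n\le3$, the interior $H^2$ estimate and the embedding $H^2\subset C^{0,1/2}$ give
\[
|w(x')-w(x'')|\le Cr^4N\big(|x'-x''|/r\big)^{1/2}\qquad\text{for }x',x''\in B_{5r/2}.
\]
At some point of $B_{2r}$ we have $|w|\ge cr^4N$. So $|w|\ge\frac c2r^4N$ on a dyadic cube $Q\subset B_{5r/2}$ of side at least $c_1r$. By \eqref{young}, \eqref{recon2} and \eqref{upper},
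\[
\frac c2r^4N\int_Q|v|\le\int_Q|v||w|\le\int_{B_{3r}}\Big(\frac32ve_p+\frac1{2\alpha}(e_p-w)^2\Big)\le Cr^{n+4}N^2 .
\]
Note that $N\ge F>0$, and that the constants above do not depend on $C_1$. Enlarging $C_1$ if necessary completes the proof.\qed
\end{proof}

\subsection{Error estimates}
The term $r^{-2}[\nabla^2p]_{64r}$ in $F$ can be very large. We shall see, however, that $p$ is automatically flat around most points at which the control is wrong.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1}--\ref{as:3} hold. There are $C>0$ and $\gamma\in(0,1]$, independent of $h$, $\alpha\in(0,1]$ and $\beta\ge0$, with the following property. For every $\tilde u\in L^2(\Omega)$, put
\[
\varepsilon=h^2\alpha^{s/4-1}+\|\tilde u-\Phi(p_h(\tilde u))\| .
\]
Then the optimal control $u$ of \eqref{P} satisfies
\begin{gather}
\big|\{x\in\Omega:\ |u-\Phi(p_h(\tilde u))|>t\varepsilon\}\big|\le Ct^{-\gamma}\qquad\text{for all }t>0,\label{weak}\\
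\|u-\Phi(p_h(\tilde u))\|\le C\varepsilon^{\gamma/4}.\label{strong}
\end{gather}
\end{theorem}
\begin{proof}
\textbf{Step 1: reductions.} We use the notation \eqref{notation} and put
\[
\eta=t^{-1/13},\qquad\tau=t\varepsilon,\qquad E=\{x\in\Omega:|v(x)|>\tau\}.
\]
It suffices to prove $|E|\le C\eta^c$ for all $\eta$ below a small fixed constant. We may assume $\tau\le b-a$, since otherwise $E$ is empty. Then $(h/\ell)^2\le\varepsilon\le(b-a)\eta^{13}$, so $C_0h\le\ell$.

Let $r_0$ be the power of two in $(\eta/4,\eta/2]$. If $r_0<\ell$, then Lemma \ref{lem:global} gives $\|v\|\le\alpha^{-1}\|e_p\|\le C\eta^{-4}\varepsilon$, and Chebyshev's inequality gives $|E|\le C\eta^{18}$. From now on, let $r_0\ge\ell$.

\textbf{Step 2: exceptional sets.} With $p_1,p_2$ from Lemma \ref{lem:split}, put
\[
G=\mathbf 1_{\Omega^{\eta/2}}|\nabla^4p_1|+\ell^{-2}|\nabla^2p_2|,\qquad\text{so that}\qquad\|G\|\le C\eta^{-4}\ell^{s-2}.
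\]
Let $X$ be the set of $x\in E\cap\Omega^\eta$ such that
\begin{itemize}
\item[(i)] $|E\cap Q|>\eta|Q|$ for every dyadic cube $Q\ni x$ of side at most one;
\item[(ii)] $[G]_{x,r}\le\eta^{-5}\ell^{s-2}$, $[\nabla^2y]_{x,r}\le\eta^{-1}$ and $[\rho]_{x,r}\le\eta^{-1}\varepsilon$ for all $r\le r_0$.
\end{itemize}
The maximal cubes that violate the inequality in (i) are disjoint, so together they contain a part of $E$ of measure at most $C\eta$. By the weak type $(1,1)$ maximal inequality, applied to $G^2$, $|\nabla^2y|^2$ and $\rho^2$, condition (ii) fails on a set of measure at most $C\eta^2$. Hence
\begin{equation}\label{EX}
|E|\le|X|+C\eta .
\end{equation}
Fix $x\in X$. By (i),
\begin{equation}\label{dense}
|E\cap B_R(x)|\ge c\eta|B_R(x)|\qquad\text{for }0<R\le r_0 .
\end{equation}

\textbf{Step 3: flatness of the adjoint state.} Suppose that $\ell\le R\le r_0$ and $N(x,R)\le1$. Approximate $p_1$ by a cubic polynomial and $p_2$ by an affine function on $B_R$. By the Bramble--Hilbert lemma and (ii), their sum $P$ satisfies
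\begin{equation}\label{BH}
[p-P]_R+R^2[\nabla^2(p-P)]_R\le CR^4[G]_R\le C\eta^{-5}\ell^{s-2}R^4 .
\end{equation}
On $E$ we have $\Phi(p_h)\ne\Phi(p)$. By \eqref{Phi2} and \eqref{dense}, there are $\beta'\in\{\beta,-\beta\}$ and $Z\subset B_R$ with $|Z|\ge c\eta|B_R|$ such that
\[
|P-\beta'|\le|p-P|+|e_p|+(b-a)\alpha\qquad\text{on }Z .
\]
Here $[e_p]_R\le R^4$, $\alpha\le R^4$ and $\ell^{s-2}\ge1$. So \eqref{remez} gives $\sup_{B_R}|P-\beta'|\le C\eta^{-9}\ell^{s-2}R^4$. An inverse estimate for polynomials and \eqref{BH} now yield $[\nabla^2p]_R\le C\eta^{-9}\ell^{s-2}R^2$. Since $h^2\alpha^{-1/2}\ell^{s-2}=\delta$, we conclude from \eqref{defF} and (ii) that
\begin{equation}\label{Fsmall}
F(x,R/64)\le C\eta^{-9}\varepsilon .
\end{equation}

\textbf{Step 4: $N$ increases at many scales.} Put $r_k=64^{-k}r_0$ and $N_k=N(x,r_k)$, and let $K$ be the index with $\ell\le r_K<64\ell$. By \eqref{defN}, $N_k\le64^6N_{k-1}$. Set
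\[
\underline N=\eta^{-10}\varepsilon,\qquad\overline N=\eta^{-11}\varepsilon=\eta^2\tau\le1 .
\]
By Lemma \ref{lem:global}, $N_0\le C\eta^{-6}\varepsilon<\underline N$. On $E$ we have $|e_p|\ge\alpha\tau$, so \eqref{dense} gives $N_K\ge c\eta^{1/2}\tau>\overline N$.

Let $k_1\le K$ be the first index with $N_{k_1}>\overline N$, and let $k_0$ be the last index before $k_1$ with $N_{k_0}<\underline N$. The ratios $N_k/N_{k-1}$, $k_0<k\le k_1$, are at most $64^6$, and their product exceeds $1/\eta$. So at least
\[
m:=\frac{\log(1/\eta)}{6\log64}-1
\]
indices $k$ with $k_0<k<k_1$ satisfy $N_{k-1}\le N_k$. Each of them also satisfies $\underline N\le N_k\le\overline N$.

\textbf{Step 5: holes.} For such an index $k$, Step 3 applies with $R=r_{k-1}$ and gives $C_1F(x,r_k)\le\underline N\le N_k$. Proposition \ref{prop:hole} then provides a dyadic cube $Q\subset B_{3r_k}(x)$ of side at least $c_1r_k$ with
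\[
\frac{|E\cap Q|}{|Q|}\le\frac1\tau\fint_Q|v|\le\frac{C_1\overline N}\tau=C_1\eta^2\le\eta .
\]
By (i), $Q$ contains no point of $X$. Thus $X$ has a hole at $(x,r_k)$. Since $x\in X$ was arbitrary, Lemma \ref{lem:porous} gives $|X|\le Ce^{-cm}\le C\eta^{c'}$. With \eqref{EX}, this proves \eqref{weak}.

Finally, if $\varepsilon\le1$, the choice $t=\varepsilon^{-1/2}$ gives $\|v\|^2\le|\Omega|\varepsilon+C(b-a)^2\varepsilon^{\gamma/2}$. If $\varepsilon>1$, then \eqref{strong} follows from $|v|\le b-a$.\qed
\end{proof}

The residual of the variational discretization is zero, so we obtain the following result.

\begin{corollary}\label{cor:vd}
Under Assumptions \ref{as:1}--\ref{as:3}, the solution $u_h$ of the variational discretization satisfies \eqref{new1} and $\|u-u_h\|\le C\delta^{\gamma/4}$.
\end{corollary}

\section{Discretized problems with nodal quadrature and the ihADMM}\label{sec:4}
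Let $x_i$ be the interior nodes, $\phi_i$ the nodal basis functions, $\omega_i$ their supports and $m_i=\int_\Omega\phi_i$. On $V_h$ we use the lumped norm $\|\varphi_h\|_h^2=\sum_im_i\varphi_h(x_i)^2$. For $\vartheta\in[0,1]$, consider
\begin{equation}\label{Ph}
\min_{u_h\in V_h\cap U_{ad}}\ \frac12\|y_h(u_h)-y_d\|^2+\frac\alpha2\big(\vartheta\|u_h\|^2+(1-\vartheta)\|u_h\|_h^2\big)+\beta\sum_im_i|u_h(x_i)| .\tag{$\mathrm P_h^\vartheta$}
\end{equation}
The scheme of \cite{SYWZ} is the case $\vartheta=\frac12$. For $\vartheta=1$ only the $L^1$-norm is lumped, as in \cite{WaWa}. For $\vartheta=0$ both norms are lumped, as in \cite{CHW}.

Let $\Pi_hf=\sum_i\pi_i(f)\phi_i$, with $\pi_i(f)=(f,\phi_i)/m_i$, be the quasi-interpolation operator of \cite{Cars}. Its matrix on $V_h$ is $W_h^{-1}M_h$, where $M_h$ and $W_h$ are the mass matrix and the lumped mass matrix. By \cite{Wathen}, $\|\varphi_h\|^2\le\|\varphi_h\|_h^2\le(n+2)\|\varphi_h\|^2$ on $V_h$. Hence
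\begin{equation}\label{Pi}
\|\Pi_hf\|_h\le\|f\|,\qquad\|(I-\Pi_h)\varphi_h\|_h\le\tfrac45\|\varphi_h\|_h .
\end{equation}
The optimality condition of \eqref{Ph} is
\begin{equation}\label{DKKT}
u_h=I_h\Phi\big(\Pi_hp_h(u_h)+\vartheta\alpha(I-\Pi_h)u_h\big).
\end{equation}
For an arbitrary $u_h\in V_h$, let $\mathcal R(u_h)$ be the $\|\cdot\|_h$-norm of the difference between the two sides of \eqref{DKKT}.

\subsection{Error estimates}
We measure the oscillation of a function at the scale of the mesh by the seminorm
\[
\osc(f)=\Big(\sum_i\|f-\pi_i(f)\|_{L^2(\omega_i)}^2\Big)^{1/2}\le C\|f\| .
\]
The $\phi_i$ sum to one, except on cells of total measure at most $Ch$. Therefore
\begin{equation}\label{osc1}
\|f-\Pi_hf\|\le C\big(\osc(f)+h^{1/2}\|f\|_{L^\infty(\Omega)}\big).
\end{equation}
For $f\in L^2(\mathbb R^n)$, Jensen's inequality gives
\begin{equation}\label{osc2}
\osc(f)\le C\sup_{|\xi|\le2h}\|f(\cdot+\xi)-f\|_{L^2(\mathbb R^n)} .
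\end{equation}

\begin{lemma}\label{lem:osc}
The optimal control of \eqref{P} satisfies $\osc(u)\le C\delta^{1/14}$.
\end{lemma}
\begin{proof}
We may assume that $\eta:=\delta^{1/7}$ is small. Put $r=h/\eta\le\eta^{5/2}\ell$. Take an axis-parallel grid of cubes of side $r$, and let $U$ be the union of those that meet $\Omega^\eta$. Then $U\subset\Omega^{\eta/2}$. By Lemma \ref{lem:split} and the Bramble--Hilbert lemma, there is a function $P$, which is a cubic polynomial on each cube, with
\[
\|p-P\|_{L^2(U)}\le C\big(r^4\eta^{-4}\ell^{s-2}+r^2\ell^s\big)\le C\eta^{-6}h^2\ell^s=C\alpha\eta .
\]
Let $f=\Phi(P)$ on $U$ and $f=0$ elsewhere. Then $\|u-f\|\le C\eta^{1/2}$.

On a line parallel to a coordinate axis, $f$ has at most three monotone pieces in each cube. Its total variation on the line is therefore at most $C/r$. Hence, for $|\xi|\le2h$,
\[
\|f(\cdot+\xi)-f\|_{L^2(\mathbb R^n)}^2\le(b-a)\|f(\cdot+\xi)-f\|_{L^1(\mathbb R^n)}\le Ch/r=C\eta .
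\]
By \eqref{osc2}, $\osc(u)\le\osc(f)+C\|u-f\|\le C\eta^{1/2}$.\qed
\end{proof}

\begin{lemma}\label{lem:nodal}
For every $q_h\in V_h$, we have $\|I_h\Phi(\Pi_hq_h)-\Pi_h\Phi(q_h)\|_h\le C\osc(\Phi(q_h))$.
\end{lemma}
\begin{proof}
Fix $i$ and let $\psi=q_h-\pi_i(q_h)$ on $\omega_i$. Since $(\psi,\phi_i)=0$, the equivalence of norms for affine functions on a cell gives
\[
\int\psi_+\phi_i=\int\psi_-\phi_i=\frac12\int|\psi|\phi_i\ge c|\omega_i|\,\|\psi\|_{L^\infty(\omega_i)} .
\]
So both $\{\psi\ge0\}$ and $\{\psi\le0\}$ have measure at least $c|\omega_i|$. Put $\kappa=\pi_i(\Phi(q_h))$. Since $\Phi$ is monotone, $|\Phi(q_h)-\kappa|\ge|\Phi(\pi_i(q_h))-\kappa|$ on one of these two sets. Thus
\[
m_i|\Phi(\pi_i(q_h))-\kappa|^2\le C\|\Phi(q_h)-\kappa\|_{L^2(\omega_i)}^2 ,
\]
and summing over $i$ proves the lemma.\qed
\end{proof}

\begin{theorem}\label{thm:lumped}
Let Assumptions \ref{as:1}--\ref{as:3} hold. There are $C,\gamma_1>0$, independent of $h$, $\alpha\in(0,1]$, $\beta\ge0$ and $\vartheta\in[0,1]$, such that every $u_h\in V_h$ with $\mathcal R(u_h)\le1$ satisfies
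\[
\|u-u_h\|\le C\big(h^2\alpha^{s/4-1}+\mathcal R(u_h)\big)^{\gamma_1}.
\]
In particular, the solution of \eqref{Ph} satisfies \eqref{new2}.
\end{theorem}
\begin{proof}
Since $\mathcal R(u_h)\le1$, we have $\|u_h\|\le C$. So we may assume $\delta\le1$. Put
\[
p_h=p_h(u_h),\qquad\bar u=\Phi(p_h),\qquad u_h'=I_h\Phi(\Pi_hp_h).
\]
We apply Theorem \ref{thm:main} twice.

First replace $y_c$ by $y_c+u_h-\bar u$. The new data satisfy Assumption \ref{as:2} with a larger fixed $\Lambda$. For these data, the discrete adjoint state of $\bar u$ is $p_h$, so $\bar u$ solves their variational discretization. Let $u^\#$ be the exact optimal control for the new data. By Corollary \ref{cor:vd} and Lemma \ref{lem:osc},
\[
\osc(\bar u)\le\osc(u^\#)+C\|\bar u-u^\#\|\le C\delta^{\gamma'}
\]
for some $\gamma'\in(0,\frac1{14}]$.

Since $h^{1/2}\le\delta^{1/4}$, Lemma \ref{lem:nodal} and \eqref{osc1} give $\|u_h'-\Pi_h\bar u\|_h+\|u_h'-\bar u\|\le C\delta^{\gamma'}$. By \eqref{Pi},
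\[
\|(I-\Pi_h)u_h'\|_h\le\|u_h'-\Pi_h\bar u\|_h+\|\Pi_h(\bar u-u_h')\|_h\le C\delta^{\gamma'} .
\]
As $\Phi$ is $\alpha^{-1}$-Lipschitz, \eqref{Pi} also yields
\[
\|u_h-u_h'\|_h\le\mathcal R(u_h)+\|(I-\Pi_h)u_h\|_h\le\mathcal R(u_h)+\tfrac45\|u_h-u_h'\|_h+C\delta^{\gamma'} .
\]
Consequently $\|u_h-\Phi(p_h)\|\le C(\mathcal R(u_h)+\delta^{\gamma'})$. Now apply \eqref{strong} with the original data and $\tilde u=u_h$, and use the triangle inequality.\qed
\end{proof}

\begin{remark}\label{rem:zero}
For $\alpha=0$, problem \eqref{P} has a unique solution $u_0$, since $S$ is injective. The solutions $u_\alpha$ satisfy $\|u_\alpha\|\le\|u_0\|$ and converge weakly to $u_0$ as $\alpha\to0$, so they converge strongly. Under Assumptions \ref{as:1}--\ref{as:3}, the discrete controls therefore converge to $u_0$ in $L^2(\Omega)$ whenever $\alpha\to0$ and $h^2\alpha^{s/4-1}\to0$, whatever the singular regions of $u_0$ may be.
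\end{remark}

\subsection{Terminal condition for the ihADMM}
Let $\vartheta=\frac12$. In function notation, the two subproblems of the ihADMM \cite[Algorithm 2]{SYWZ} with penalty $\sigma$ read
\begin{gather}
\tfrac\alpha2u^{k+1}-p_h(u^{k+1})+\lambda^k+\sigma(u^{k+1}-z^k)=d^k,\label{admm1}\\
\Pi_h\lambda^k+\sigma(u^{k+1}-z^{k+1})-\tfrac\alpha2z^{k+1}\in\partial g(z^{k+1})\quad\text{at every interior node}.\label{admm2}
\end{gather}
Here $d^k\in V_h$ accounts for the inexact solution of the first subproblem. Define
\[
{\rm res}_k=\|u^{k+1}-z^{k+1}\|_h+\|u^{k+1}-z^k\|_h+\alpha^{-1}\|d^k\| .
\]

\begin{corollary}
Let Assumptions \ref{as:1}--\ref{as:3} hold, and let $0<\sigma\le\alpha$. If ${\rm res}_k\le\frac12$, then
\[
\|u-u^{k+1}\|\le C(\delta+{\rm res}_k)^{\gamma_1},
\]
with $C$ independent of $h$, $\alpha$, $\beta$, $\sigma$, $k$ and the initial point.
\end{corollary}
\begin{proof}
Eliminating $\lambda^k$ from \eqref{admm1} and \eqref{admm2} gives
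\[
z^{k+1}=I_h\Phi\big(\Pi_hp_h(u^{k+1})+\tfrac\alpha2(I-\Pi_h)u^{k+1}+\zeta^k\big),
\]
where $\zeta^k=(\sigma-\frac\alpha2)(u^{k+1}-z^{k+1})-\sigma\Pi_h(u^{k+1}-z^k)+\Pi_hd^k$. Hence
\[
\mathcal R(u^{k+1})\le\|u^{k+1}-z^{k+1}\|_h+\alpha^{-1}\|\zeta^k\|_h\le2\,{\rm res}_k ,
\]
and Theorem \ref{thm:lumped} applies.\qed
\end{proof}

This covers the range $\sigma\le\alpha/4$ of the convergence theorem in \cite{SYWZ}.

\section{Examples}\label{sec:5}
The two examples below show that the resolution condition cannot be weakened. Throughout this section, $\Omega=(0,1)^n$, $A=-\Delta$, $J=1$, and $a$, $b$ and $\beta\ge0$ are fixed. Constants may now depend on $\beta$. By \emph{scheme} we mean the variational discretization or \eqref{Ph} with any $\vartheta\in[0,1]$.

The meshes have the nodes $\bar h\mathbb Z^n\cap\bar\Omega$, where $1/\bar h\in\mathbb N$ and $h=\sqrt n\,\bar h$. In both examples the stiffness matrix is $-\bar h^n\Delta_{\bar h}$, where
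\[
\Delta_{\bar h}f(x)=\bar h^{-2}\sum_{j=1}^n\big(f(x+\bar h\mathbf e_j)-2f(x)+f(x-\bar h\mathbf e_j)\big).
\]
We put $\bar p=\beta+\alpha b/2$. Then $\Phi(\bar p)=b/2$, and
\begin{equation}\label{linear}
|\Phi(t)-b/2|<b/2\quad\Longrightarrow\quad t-\bar p=\alpha(\Phi(t)-b/2).
\end{equation}

\subsection{Data of finite smoothness}
We use the standard uniform (Freudenthal) mesh, in which every grid cube is cut in the same way into $n!$ simplices around its main diagonal. The example exploits pollution. The discrete adjoint state is constant between many small bumps, but the exact adjoint state is not.

\begin{theorem}\label{thm:lower}
Let $n\in\{2,3\}$ and $s\in[0,2]$. There are $\Lambda,c,h_0,\alpha_0>0$ with the following property. For every $h\le h_0$, every $\alpha\le\alpha_0$ and every scheme on the uniform mesh, there are data with $\|y_c\|+\|y_d\|_{H^s(\Omega)}\le\Lambda$ such that
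\[
\|u-u_h\|\ge c\min\{\delta,1\}.
\]
For the variational discretization with $\beta=0$, we moreover have $|u-u_h|\ge c\min\{\delta,1\}$ on a set of measure at least $c$.
\end{theorem}
\begin{proof}
\textbf{Step 1: the data.} Let $\mu=\min\{\delta,\mu_0\}$, where the small constant $\mu_0$ will be fixed in Step 4. Until then, constants do not depend on $\mu_0$. Define $R$ by
\[
h^2R^s=\mu R^4 .
\]
Then $R\ge\ell$. For fixed $\mu_0$, we can make $R$ as small as we like by taking $h_0$ and $\alpha_0$ small. In particular, $h/R\le\mu^{1/2}$.

Choose disjoint balls $B^j=B_{4R}(\xi_j)$ in $\Omega'=(\frac14,\frac34)^n$, of total measure at least $c$. Let $Z_j=\{2R<|x-\xi_j|<3R\}$ and $Z=\bigcup_jZ_j$. Fix $\chi_0\in C_c^\infty(\Omega)$ equal to one on $[\frac18,\frac78]^n$, and $\psi\in C_c^\infty(B_{1/2}(0))$ with $\int\psi=1$. Put
\[
q_0=\bar p\chi_0,\qquad q_1=R^{2+s}\sum_j\psi\Big(\frac{\cdot-\xi_j}R\Big),\qquad f_i=-\Delta_{\bar h}q_i\ \ (i=0,1),\qquad y_d=f_0+f_1 .
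\]
We have $\|f_0\|_{H^2(\Omega)}\le C\bar p$, $\|f_1\|\le CR^s$ and $\|f_1\|_{H^2(\Omega)}\le CR^{s-2}$. By interpolation, $\|y_d\|_{H^s(\Omega)}\le C$.

The basis functions are translates of one function, with integral $\bar h^n$. Averaging against them thus commutes with $\Delta_{\bar h}$, and so
\begin{equation}\label{commute}
S_hf_i=\Pi_hq_i\qquad(i=0,1).
\end{equation}
In particular, $p_h:=S_hy_d$ equals $\bar p$ on $\{R<|x-\xi_j|<4R\}$ for every $j$.

For the variational discretization, let $u_h=\Phi(p_h)$. For \eqref{Ph}, let $u_h$ be the fixed point of
\[
\varphi_h\mapsto I_h\Phi\big(\Pi_hp_h+\vartheta\alpha(I-\Pi_h)\varphi_h\big),
\]
which by \eqref{Pi} is a contraction with factor $\frac45$. Start this iteration from the nodal values $b/2$. The $k$-th iterate equals $b/2$ on $\{R+2kh<|x-\xi_j|<4R-2kh\}$. Taking $k=\lfloor R/(2h)\rfloor$, we see that for every scheme
\begin{equation}\label{uhZ}
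\|u_h-b/2\|_{L^2(Z)}\le Ce^{-cR/h}\le C\mu^2 .
\end{equation}
Finally, put $y_c=-u_h$. Then $y_h(u_h)=0$ and $p_h(u_h)=p_h$, so $u_h$ is the discrete optimal control.

\textbf{Step 2: the exact adjoint state.} Let $e=u-u_h$. By \eqref{KKT},
\[
p-\bar p=\zeta+f,\qquad\zeta=Sf_1,\qquad f=Sf_0-\bar p-S^2e .
\]
By \eqref{AN} and \eqref{commute}, $\|\zeta\|_{L^2(Z)}\le Ch^2R^s=C\mu R^4$. On $(\frac16,\frac56)^n$, the function $Sf_0-\bar p$ is harmonic, and for the same reason its $L^2$-norm there is at most $Ch^2\le C\mu R^2$. Put
\[
m=\|e\|_{L^{3/2}(\Omega)}+\mu^2+\mu R^2 .
\]
Interior elliptic estimates give $\|\nabla^4f\|_{L^{3/2}(\Omega')}\le Cm$. By \eqref{uhZ} and Chebyshev's inequality with respect to $j$, there is an index $j$ for which, simultaneously,
\begin{equation}\label{goodj}
\fint_{Z_j}\zeta^2\le C\mu^2R^8,\qquad\fint_{B^j}|\nabla^4f|\le Cm,\qquad\fint_{Z_j}|u-b/2|\le Cm .
\end{equation}
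Choose a cubic polynomial $P$ with $\fint_{Z_j}|f-P|\le CmR^4$.

\textbf{Step 3: a small error forces $\zeta$ to be nearly a polynomial.} Suppose that $m\le\mu$, and let $Z'=\{x\in Z_j:|u-b/2|<b/2\}$. By \eqref{goodj}, $|Z_j\setminus Z'|\le C\mu|Z_j|\le\frac12|Z_j|$. By \eqref{linear} and $\alpha\le R^4$,
\[
\int_{Z'}|\zeta+P|\le\int_{Z'}\big(\alpha|u-b/2|+|f-P|\big)\le CmR^4|Z_j| .
\]
Together with \eqref{goodj} and \eqref{remez}, this gives $\sup_{B^j}|P|\le C\mu R^4$. Using the Cauchy--Schwarz inequality on $Z_j\setminus Z'$, we conclude that
\begin{equation}\label{nearpoly}
\fint_{Z_j}|\zeta+P|\le C(m+\mu^{3/2})R^4 .
\end{equation}

\textbf{Step 4: a nonvanishing moment.} The harmonic polynomial
\[
H(x)=x_1^4-6x_1^2x_2^2+x_2^4
\]
satisfies $\Delta_{\bar h}H=4\bar h^2$. Let $\chi\in C_c^\infty(B_3(0))$ be radial and equal to one on $B_2(0)$, and put $\varphi=(\chi H)((\cdot-\xi_j)/R)$. Then $\Delta\varphi$ is supported in $\bar Z_j$, and $|\Delta\varphi|\le CR^{-2}$. Since $H$ is a spherical harmonic of degree four and $\Delta P$ is affine, $\int P\Delta\varphi=\int\varphi\Delta P=0$. Since $\Delta\zeta=\Delta_{\bar h}q_1$,
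\[
\int_{Z_j}(\zeta+P)\Delta\varphi=\int q_1\Delta_{\bar h}\varphi=4\bar h^2R^{n+s-2}=\frac4n\,\mu R^{n+2}.
\]
Comparison with \eqref{nearpoly} gives
\[
c\mu\le m+\mu^{3/2}=\|e\|_{L^{3/2}(\Omega)}+\mu\,(\mu+\mu^{1/2}+R^2).
\]
With $c\le1$, this also holds if $m>\mu$. Choose first $\mu_0$, and then $h_0$ and $\alpha_0$, so small that $\mu+\mu^{1/2}+R^2\le c/2$. Then $\|e\|\ge\|e\|_{L^{3/2}(\Omega)}\ge c\mu/2$, which proves the first assertion.

\textbf{Step 5: the bound in measure.} Consider the variational discretization with $\beta=0$. By \eqref{Phi1},
\[
\alpha\|e\|^2\le(e,p-p_h)=(e,(S-S_h)y_d)-\|Se\|^2\le Ch^2\|e\|\,\|y_d\| .
\]
If $\delta\le\mu_0$, then $R=\ell$ and $\|y_d\|\le C(\alpha+\ell^s)\le C\ell^s$, so $\|e\|\le C\delta=C\mu$. If $\delta>\mu_0$, then $\|e\|\le C\mu$ because $|e|\le b-a$ and $\mu_0$ is now fixed. For $\kappa>0$, H\"older's inequality gives
\[
c\mu^{3/2}\le\int_\Omega|e|^{3/2}\le(\kappa\mu)^{3/2}+C\mu^{3/2}\,|\{|e|>\kappa\mu\}|^{1/4}.
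\]
Taking $\kappa$ small proves the second assertion.\qed
\end{proof}

Combining this with Corollary \ref{cor:vd} and Theorem \ref{thm:lumped}, we obtain the resolution condition.

\begin{corollary}
In the setting of Theorem \ref{thm:lower}, fix a scheme, and let $h_k\to0$ and $\alpha_k\in(0,1]$. The supremum of $\|u-u_h\|$ over all data with $\|y_c\|+\|y_d\|_{H^s(\Omega)}\le\Lambda$ tends to zero if and only if $h_k=o(\alpha_k^{(4-s)/8})$.
\end{corollary}

\subsection{Fixed smooth data}
Let $n=2$, and call the node $\bar h(i,j)$ even or odd according to the parity of $i+j$. In the \emph{union jack mesh}, each grid square is cut along the diagonal that joins its two even vertices. We write $u_\alpha$ and $u_{\alpha,h}$ to indicate the parameters.

\begin{theorem}\label{thm:smooth}
There are $y_c,y_d\in C_c^\infty((0,1)^2)$ with the following property. For every scheme on the union jack meshes, and all sequences $h_k\to0$ and $\alpha_k\in(0,1]$,
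\[
\|u_{\alpha_k}-u_{\alpha_k,h_k}\|\to0\qquad\Longleftrightarrow\qquad h_k^4/\alpha_k\to0 .
\]
\end{theorem}
\begin{proof}
Let $U=(\frac14,\frac34)^2$. Take $\chi_0\in C_c^\infty(\Omega)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $[\frac18,\frac78]^2$. Take $u_0\in C_c^\infty((\frac18,\frac78)^2)$ with $0\le u_0\le b/2$ and $u_0=b/2$ on $U$, and $y_0\in C_c^\infty(\Omega)$ with $y_0=-|x|^2/4$ on $U$. Put
\[
y_c=-\Delta y_0-u_0,\qquad y_d=y_0-\beta\Delta\chi_0 .
\]
The adjoint state of $u_0$ is $\beta\chi_0\in\partial g(u_0)$, so $u_0$ is optimal for $\alpha=0$. On $U$ we have $y_d=-|x|^2/4$ and $y_c=1-b/2$.

Sufficiency is \eqref{new2} with $s=2$. For necessity, suppose that the error tends to zero along a subsequence with $\alpha\le Ch^4$. By Remark \ref{rem:zero}, $u_h:=u_{\alpha,h}\to b/2$ in $L^2(U)$. We shall derive a contradiction.

We first compute two approximations of $y_d$ inside $U$. We have $m_i=\frac43\bar h^2$ at even nodes and $m_i=\frac23\bar h^2$ at odd nodes. Define piecewise linear functions $y^R$ and $y^P$ by the following nodal values.
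\begin{center}
\begin{tabular}{c|cc}
&even nodes&odd nodes\\\hline
$\bar h^{-2}(y^R-y_d)$&$1/24$&$-1/24$\\
$\bar h^{-2}(y^P-y_d)$&$1/10$&$1/20$
\end{tabular}
\end{center}
For $\omega_i\subset U$ they satisfy
\begin{equation}\label{RP}
(\nabla y^R,\nabla\phi_i)=(1,\phi_i),\qquad(y^P,\phi_i)=(y_d,\phi_i).
\end{equation}
The first identity follows from the five-point stencil. For the second, let $\lambda_1,\lambda_2,\lambda_3$ be the barycentric coordinates of a triangle, with $\lambda_3$ belonging to the odd vertex. Then
\[
y_d-I_hy_d=\tfrac14\bar h^2(2\lambda_1\lambda_2+\lambda_1\lambda_3+\lambda_2\lambda_3).
\]
The $L^2$-projection of $\lambda_i\lambda_j$, $i\ne j$, onto the affine functions is $\frac15(\lambda_i+\lambda_j)-\frac1{20}$. So $y^P$ is the $L^2$-projection of $y_d$ on every triangle.

Fix a large integer $L$. By averaging, there are squares $U_h\subset U$, each consisting of $L\times L$ grid squares, with $\fint_{U_h}|u_h-b/2|^2\to0$. We claim that
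\begin{equation}\label{pflat}
\pi_i(p_h)=\bar p+o(\alpha)\qquad\text{whenever }\omega_i\subset\bar U_h .
\end{equation}
For \eqref{Ph}, the nodal values of $u_h$ in $\bar U_h$ are $b/2+o(1)$, and the claim follows from \eqref{DKKT} and \eqref{linear}. For the variational discretization, \eqref{linear} shows that the affine function $p_h-\bar p$ is $o(\alpha)$ on half of each triangle in $U_h$. It is then $o(\alpha)$ on the whole triangle.

Let $\mathsf K$ and $\mathsf M$ be the stiffness and mass matrices of the infinite union jack mesh with unit spacing. At the nodes of $\bar U_h$, put
\[
\mathsf p=\bar h^{-4}(p_h-\bar p),\qquad\mathsf e=\bar h^{-2}(y_h-y^R),\qquad\mathsf g=\bar h^{-2}(y^P-y^R).
\]
Use \eqref{pflat} with $\alpha\le Ch^4$, and the discrete adjoint and state equations with \eqref{RP}. At the interior nodes of $U_h$, they give
\begin{equation}\label{lattice}
\mathsf M\mathsf p=o(1),\qquad\mathsf K\mathsf p=\mathsf M(\mathsf g-\mathsf e),\qquad\mathsf K\mathsf e=o(1).
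\end{equation}

The operators $\mathsf K$ and $\mathsf M$ commute with the lattice translations that preserve parity. They can therefore be regarded as $2\times2$ matrices over the commutative algebra generated by these translations. Let $\mathsf d$ be the determinant of $\mathsf M$ and $\mathsf M^\sharp$ its adjugate. Both have finite stencils, and $\mathsf M^\sharp\mathsf M=\mathsf dI$. If $L$ is large enough, \eqref{lattice} implies that at a central node of $U_h$
\begin{equation}\label{contra}
\mathsf d^2\mathsf K\mathsf g=\mathsf d^2\mathsf K\mathsf e+\mathsf K\mathsf M^\sharp\mathsf K\mathsf M^\sharp\mathsf M\mathsf p=o(1).
\end{equation}

On vectors that depend only on the parity of the node, $\mathsf M$ acts as the matrix $\big(\begin{smallmatrix}1&1/3\\1/3&1/3\end{smallmatrix}\big)$. So $\mathsf d$ acts on them as multiplication by $2/9$. The vector $\mathsf g$ is of this kind, and its even and odd values differ by $1/30$. The left side of \eqref{contra} thus has modulus $(2/9)^2\cdot4/30$ for every $h$, which is a contradiction.\qed
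\end{proof}

\section{Concluding remarks}\label{sec:6}
We have studied linear finite elements on quasi-uniform meshes for elliptic optimal control problems with $L^1$-control cost and box constraints, assuming a convex polytope, smooth coefficients and a piecewise $H^s$ desired state with $0\le s\le2$. The error in the control is governed by the single quantity $h^2\alpha^{s/4-1}$, without any assumption on the structure of the solution. This holds for the variational discretization, for the nodal quadrature schemes and, up to a computable residual, for the iterates of the ihADMM. Two examples show that the resulting condition $h\ll\alpha^{(4-s)/8}$ cannot be weakened in this class of meshes, and that the scale $\alpha^{1/4}$ persists for $C^\infty$ data. The best exponents $\gamma$ and $\gamma_1$ are not determined here.

\end{document}
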